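\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sone}{\mathbb{S}^1}
\newcommand{\B}{\mathrm{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[A short proof of the zero-free annulus]{A short proof of the zero-free annulus for Kac polynomials with centered coefficients of finite variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 30C15; Secondary 60E10, 60G50}
\keywords{Kac polynomials; minimum modulus; small ball probability; zeros of random polynomials}

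\begin{abstract}
Let $W_n(z)=\sum_{j=0}^{n-1}\xi_jz^j$ have independent and identically distributed real coefficients with zero mean and finite, non-zero variance. We give a short, self-contained proof that $|W_n|>\eps n^{-1/2}$ on the whole annulus $||z|-1|\le\eps n^{-2}$, except with probability $\mathrm{O}(\eps+n^{-1/10})$. The implicit constant depends only on the law of the coefficients. This implies the theorem of Barrera and Manrique on the zero-free neighborhood of the unit circle, and improves its error term from $\mathrm{O}((\log n)^{-1/2})$ to $\mathrm{O}((\log n)^{-2})$. The proof splits $W_n$ into two independent halves. It needs no Salem--Zygmund inequality, least common denominator or normal approximation.
\end{abstract}
\maketitle

\section{Introduction}

Zeros of a polynomial that lie very near the unit circle matter in applications. They affect the phase information carried by the $z$-transform of a signal, see the discussion in \cite{BM}, and the conditioning of banded Toeplitz matrices, see \cite{Man}. Here we give an elementary explanation of why a typical Kac polynomial has no such zeros.

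Let $\xi_0,\xi_1,\ldots$ be independent and identically distributed (iid) non-degenerate real random variables. The associated Kac polynomials are
\[
W_n(z)=\sum_{j=0}^{n-1}\xi_jz^j,\qquad z\in\C,\quad n\ge1.
\]
We write $\Sone$ for the unit circle and $\B(\zeta,r)$ for the closed ball in $\C$ of center $\zeta$ and radius $r$.

Ibragimov and Zaporozhets \cite{IZ} proved that the roots of $W_n$ concentrate almost surely near $\Sone$ exactly when $\E\log(1+|\xi_0|)<\infty$. For Gaussian coefficients, Shepp and Vanderbei \cite{SV} predicted that the closest root lies at distance of order $n^{-2}$. Konyagin and Schlag \cite{KS} obtained the corresponding lower bound. For Rademacher and for standard Gaussian coefficients, their result reads
\begin{equation}\label{eq:KS}
\limsup_{n\to\infty}\PP\Big(\min_{||z|-1|\le\eps n^{-2}}|W_n(z)|\le\eps n^{-1/2}\Big)\le C\eps .
\end{equation}

Barrera and Manrique \cite{BM} considered centered coefficients with only a finite second moment, subject to a quantitative non-degeneracy condition called (H). Their Theorem 1.1 states that, for each fixed $t\ge1$,
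\begin{equation}\label{eq:BM}
\PP\Big(\min_{||z|-1|\le tn^{-2}(\log n)^{-3}}|W_n(z)|\le tn^{-1/2}(\log n)^{-2}\Big)=\mathrm{O}\big((\log n)^{-1/2}\big).
\end{equation}
They bound $W_n'$ on all of $\Sone$ by Weber's Salem--Zygmund type inequality \cite{Web}, which comes from the majorizing measure method. They then pass to the points $e^{2\pi i\alpha/N}$ of a net and apply the small ball inequalities of Rudelson and Vershynin \cite{RV}. This calls for estimates of a least common denominator, of a determinant and of the number of indices $\alpha$, in three ranges of $\gcd(\alpha,N)$.

Limit laws were found later. In the Gaussian case, Yakir and Zeitouni \cite{YZ} treated the minimum modulus on $\Sone$, and Michelen and Sahasrabudhe \cite{MS} treated the closest roots. These results were extended to sub-Gaussian coefficients by Cook and Nguyen \cite{CN} and by Cook, Nguyen, Yakir and Zeitouni \cite{CNYZ}, respectively. The extensions use uniform bounds for derivatives and local limit theorems for the joint law of $W_n$ and $W_n'$. Their authors note that a finite moment of sufficiently high order would be enough.

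In this work we need neither a uniform bound for $W_n'$ nor its joint law with $W_n$. Write $W_n$ as the sum of two independent halves. If $W_n$ is small somewhere in a ball, then its value at the center is controlled by the oscillation of one of the halves. We condition on that half and apply a small ball estimate to the other. In the plane such an estimate is quadratic in the radius, so only the second moment of the oscillation appears, and that is immediate to bound. This is Lemma \ref{lem:taylor}, our main simplification. Conditioning on a block of coefficients is a standard device, see for instance \cite[Section 2]{MY}, but we have not seen it used in this way.

The other ideas are known, and we prove the simple cases that we need. The net and the separate treatment of roots of unity of small order go back to \cite{KS}. To bound the characteristic function we take repeated differences with a step given by Dirichlet's theorem. This is a one-point, derivative-free form of the argument in \cite[Section 9]{CN}, which builds on \cite{KS}; see also \cite{MY}. The subadditive function $\psi$ in Section \ref{sec:proof} is a variant of a norm used by Tao and Vu \cite{TV}.

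We now state the result.

\begin{theorem}\label{thm:main}
Let $\xi_0,\xi_1,\ldots$ be iid real random variables with $\E\xi_0=0$ and $0<\E\xi_0^2<\infty$. There is a constant $C$, depending only on the law of $\xi_0$, such that for all $n\ge1$ and $\eps>0$,
\begin{equation}\label{eq:main}
\PP\Big(\min_{||z|-1|\le\eps n^{-2}}|W_n(z)|\le\eps n^{-1/2}\Big)\le C\big(\eps+n^{-1/10}\big).
\end{equation}
In particular, for each fixed $t\ge1$ the probability in \eqref{eq:BM} is $\mathrm{O}((\log n)^{-2})$, with a constant depending on $t$ and the law of $\xi_0$. Hence \eqref{eq:BM} holds.
\end{theorem}

\begin{remark}
~
\begin{enumerate}
\item The second assertion follows from \eqref{eq:main} with $\eps=t(\log n)^{-2}$, because $(\log n)^{-3}\le(\log n)^{-2}$ for $n\ge3$. Condition (H) need not be assumed. The theorem also gives \eqref{eq:KS} for every centered law of finite, non-zero variance.
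\item The linear dependence on $\eps$ is optimal: for centered sub-Gaussian coefficients, the probability of a root in the annulus tends to $1-e^{-\eps/6}$ by \cite{MS,CNYZ}. Some error term is needed too, since $\PP(W_n(1)=0)$ has order $n^{-1/2}$ for Rademacher coefficients and even $n$. We have not optimized the exponent $1/10$.
\item In the version of \cite{BM} that we consulted, all three ranges require $\gcd(\alpha,N)\ge n^{9/10}(\log n)^3$, and we did not find a treatment of the other indices. The proof below covers the whole annulus and uses no result from \cite{BM}.
\end{enumerate}
\end{remark}

Section \ref{sec:outline} reduces Theorem \ref{thm:main} to two small ball estimates at a single point. Section \ref{sec:proof} proves them. Appendix \ref{sec:app} contains two elementary facts about the powers of a point of $\Sone$.

\section{Outline of the proof}\label{sec:outline}

From now on the hypotheses of Theorem \ref{thm:main} are in force, and $\sigma^2:=\E\xi_0^2$. The letters $C,c$ denote positive constants that depend only on the law of $\xi_0$ and may change from line to line. We write $\|X\|_2:=(\E|X|^2)^{1/2}$.

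Let $A_n$ be the event in \eqref{eq:main}. By enlarging $C$, we may assume that $\eps\le1$ and that $n$ is large in terms of the law of $\xi_0$. The latter is assumed in all the lemmas. Since $A_n$ increases with $\eps$, we may also assume that $\eps\ge n^{-1/10}$.

Put $m:=\lfloor n/2\rfloor$. We work with the concentration function of the first half of the polynomial,
\[
Q_\zeta(y):=\sup_{a\in\C}\PP\big(|W_m(\zeta)-a|\le y\big),\qquad\zeta\in\Sone,\quad y>0.
\]

\subsection*{Taylor's approximation}
The first lemma passes from a point to a ball at the cost of a constant factor.

\begin{lemma}\label{lem:taylor}
Let $\zeta\in\Sone$, $0<r\le1/n$ and $s:=rn^{3/2}$. Suppose that $d\in\{1,2\}$ and $K>0$ satisfy $Q_\zeta(y)\le Ky^d$ for all $y\ge s$. Then
\[
\PP\Big(\min_{z\in\B(\zeta,r)}|W_n(z)|\le s\Big)\le2(1+4\sigma)^dKs^d.
\]
\end{lemma}

\begin{proof}
Let $U:=W_m$ and $V:=W_n-W_m$. These polynomials are independent. The variable $V(\zeta)$ is $\zeta^m$ times a copy of $W_m(\zeta)$, plus an independent term if $n$ is odd. So each of $U(\zeta)$ and $V(\zeta)$ lies in any given ball of radius $y$ with probability at most $Q_\zeta(y)$.

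For $P\in\{U,V\}$ and $z\in\B(\zeta,r)$, Taylor's formula gives
\[
|P(z)-P(\zeta)|\le\Omega_P:=\sum_{k\ge1}\frac{r^k}{k!}|P^{(k)}(\zeta)|.
\]
The $\xi_j$ are orthogonal in $L^2$, so $\|P^{(k)}(\zeta)\|_2\le\sigma n^{k+1/2}$. Since $nr\le1$,
\[
\|\Omega_P\|_2\le\sigma\sqrt n\,(e^{nr}-1)\le2\sigma s.
\]
If $|W_n|\le s$ somewhere in the ball, then $|W_n(\zeta)|\le s+\Omega_U+\Omega_V$. Therefore
\[
|U(\zeta)+V(\zeta)|\le s+2\Omega_U\qquad\text{or}\qquad|U(\zeta)+V(\zeta)|\le s+2\Omega_V.
\]
Conditionally on $U$, the first event asks that $V(\zeta)$ lie in a fixed ball of radius $s+2\Omega_U\ge s$. As $d\le2$, its probability is at most
\[
K\,\E\big[(s+2\Omega_U)^d\big]\le K\|s+2\Omega_U\|_2^d\le(1+4\sigma)^dKs^d.
\]
Conditioning on $V$ gives the same bound for the second event.
\end{proof}

\subsection*{Arithmetic properties of the centers}
We use two bounds for $Q_\zeta$. The first is a special case of the Kolmogorov--Rogozin inequality, see \cite{Ess}, and holds at every point.

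\begin{lemma}\label{lem:linear}
For all $\zeta\in\Sone$ and $y\ge1$ we have $Q_\zeta(y)\le Cn^{-1/2}y$.
\end{lemma}

The second reaches much smaller radii but excludes some points. Let $\mathcal R$ be the set of roots of unity of order at most $n^{1/20}$. It has at most $n^{1/10}$ elements. We call $\zeta\in\Sone$ \emph{regular} if $\dist(\zeta,\mathcal R)\ge n^{-6/5}$. To account for the fact that $W_m(\pm1)$ is real, we set, for $\zeta=e^{i\theta}$,
\[
\tau(\zeta):=\dist(\theta,\pi\Z),\qquad\lambda(\zeta):=n\min\{1,n\tau(\zeta)\}^2.
\]
Since $\pm1\in\mathcal R$, a regular point has $\tau(\zeta)\ge n^{-6/5}$. Thus
\begin{equation}\label{eq:lambda}
n^{3/5}\le\lambda(\zeta)\le n\qquad\text{for regular }\zeta.
\end{equation}

\begin{lemma}\label{lem:quadratic}
For all regular $\zeta\in\Sone$ and $y\ge1/n$ we have $Q_\zeta(y)\le Cy^2/\lambda(\zeta)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main} from the lemmas]
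Let $N:=\lceil n^2/\eps\rceil$. Consider the $2N$ points $e^{i\pi\alpha/N}$, $0\le\alpha<2N$, and let $\mathcal N$ be the set of those that are regular. Every $z$ with $||z|-1|\le\eps n^{-2}$ is within $\eps n^{-2}+\pi/(2N)\le3\eps n^{-2}$ of one of the $2N$ points. If that point is not regular, then $z$ is within $2n^{-6/5}$ of $\mathcal R$. Hence
\[
\big\{z:||z|-1|\le\eps n^{-2}\big\}\subset\bigcup_{\zeta\in\mathcal R}\B(\zeta,2n^{-6/5})\ \cup\ \bigcup_{\zeta\in\mathcal N}\B(\zeta,3\eps n^{-2}).
\]
We apply Lemma \ref{lem:taylor} to each ball. In the first family $s=2n^{3/10}\ge1$, and we take $d=1$ using Lemma \ref{lem:linear}. In the second $s=3\eps n^{-1/2}\ge1/n$, and we take $d=2$ using Lemma \ref{lem:quadratic}. In both cases $s\ge\eps n^{-1/2}$, so
\begin{equation}\label{eq:union}
\PP(A_n)\le C\,n^{1/10}\,n^{-1/2}\,n^{3/10}+\frac{C\eps^2}{n}\sum_{\zeta\in\mathcal N}\frac1{\lambda(\zeta)}.
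\end{equation}
The first term equals $Cn^{-1/10}$. At most $4N/n$ points of $\mathcal N$ have $\tau(\zeta)<1/n$, and they satisfy $\lambda(\zeta)\ge1$ by \eqref{eq:lambda}. All the others have $\lambda(\zeta)=n$. The sum in \eqref{eq:union} is therefore at most $6N/n\le12n/\eps$, and \eqref{eq:main} follows.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

It remains to prove Lemmas \ref{lem:linear} and \ref{lem:quadratic}. Both use Esseen's inequality \cite{Ess}: for a random vector $X$ in $\R^d$, $d\in\{1,2\}$, and $y>0$,
\begin{equation}\label{eq:esseen}
\sup_{a\in\R^d}\PP(|X-a|\le y)\le Cy^d\int_{|w|\le1/y}\big|\E e^{i\langle w,X\rangle}\big|\,dw.
\end{equation}
To recall its proof, let $g$ be the uniform probability density on $\{|w|\le1/2\}$ and let $f(x):=\int(g*g)(w)e^{i\langle w,x\rangle}dw$. Then $f\ge0$ everywhere, and $f(x)\ge\cos1>1/2$ for $|x|\le1$. So $\PP(|X-a|\le y)\le2\,\E f((X-a)/y)$, and Fubini's theorem gives \eqref{eq:esseen}.

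Let $\varphi$ be the characteristic function of $\xi_0$, and define
\[
\psi(u):=\big(1-|\varphi(u)|^2\big)^{1/2}=2^{-1/2}\big\|e^{iu(\xi_0-\xi_1)}-1\big\|_2,\qquad u\in\R.
\]
The second expression and the triangle inequality in $L^2$ give
\begin{equation}\label{eq:subadd}
\psi(u-u')\le\psi(u)+\psi(u').
\end{equation}
Since $\psi(u)^2=\sigma^2u^2+\mathrm{o}(u^2)$ as $u\to0$, there is $u_0\in(0,1]$, depending only on the law of $\xi_0$, such that
\begin{equation}\label{eq:small}
\psi(u)\ge c|u|\qquad\text{for }|u|\le u_0.
\end{equation}
Fix $\zeta\in\Sone$. For $w\in\C$ and $M>0$ put
\[
F_M(w):=\Big(\sum_{0\le j<M}\psi\big(\re(w\zeta^j)\big)^2\Big)^{1/2}.
\]
Independence and the bound $|\varphi|\le e^{-\psi^2/2}$ yield
\begin{equation}\label{eq:char}
\big|\E e^{i\re(wW_m(\zeta))}\big|\le e^{-F_m(w)^2/2}.
\end{equation}

\subsection{Estimates at an arbitrary point}
\begin{proof}[Proof of Lemma \ref{lem:linear}]
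Since $(\re\zeta^j)^2+(\re(i\zeta^j))^2=1$, we can choose $w\in\{1,i\}$ with $\sum_{j<m}(\re(w\zeta^j))^2\ge m/2$. By \eqref{eq:small}, $F_m(uw)^2\ge cnu^2$ for real $u$ with $|u|\le u_0$. Let $X:=\re(wW_m(\zeta))$. If $|W_m(\zeta)-a|\le y$, then $|X-\re(wa)|\le y/u_0$. Apply \eqref{eq:esseen} to $X$ with radius $y/u_0$. For $y\ge1$, \eqref{eq:char} gives
\[
Q_\zeta(y)\le Cy\int_{|u|\le u_0}e^{-cnu^2}\,du\le Cn^{-1/2}y.\qedhere
\]
\end{proof}

\subsection{Estimates at a regular point}
\begin{proof}[Proof of Lemma \ref{lem:quadratic}]
Write $\lambda:=\lambda(\zeta)$. By Lemma \ref{lem:shift} there is a positive integer $h\le2n^{19/20}$ such that $\rho:=|\zeta^h-1|$ satisfies
\[
\tfrac12n^{-1/4}\le\rho\le8n^{-1/20}.
\]
We have $\re((\zeta^h-1)w\zeta^j)=\re(w\zeta^{j+h})-\re(w\zeta^j)$. So \eqref{eq:subadd} and the triangle inequality in $\ell^2$ imply
\begin{equation}\label{eq:diff}
F_{M-h}\big((\zeta^h-1)w\big)\le2F_M(w)\qquad\text{for }M>h,\ w\in\C.
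\end{equation}
We iterate this to shrink $w$ until \eqref{eq:small} applies.

Let $|w|\le n$, and let $k\ge0$ be the least integer with $\rho^k|w|\le u_0$. For large $n$ we have $\rho^{21}n\le8^{21}n^{-1/20}\le u_0$. Hence $k\le21$ and $m-kh\ge n/4$. Put $v:=(\zeta^h-1)^kw$. By the choice of $k$,
\[
\min\{|w|,u_0\rho\}\le|v|\le u_0.
\]
Using \eqref{eq:diff} $k$ times, then \eqref{eq:small}, and then Lemma \ref{lem:spread}, we obtain
\[
F_m(w)^2\ge4^{-21}F_{n/4}(v)^2\ge c\sum_{0\le j<n/4}\big(\re(v\zeta^j)\big)^2\ge c\lambda|v|^2.
\]
By \eqref{eq:lambda}, $\lambda\rho^2\ge n^{1/10}/4$. Consequently
\[
F_m(w)^2\ge c\min\{\lambda|w|^2,n^{1/10}\}\qquad\text{for all }|w|\le n.
\]
Now identify $\C$ with $\R^2$, so that $\re(wz)=\langle\bar w,z\rangle$. For $y\ge1/n$, inequalities \eqref{eq:esseen} and \eqref{eq:char} give
\[
Q_\zeta(y)\le Cy^2\int_{|w|\le n}\big(e^{-c\lambda|w|^2}+e^{-cn^{1/10}}\big)\,dw\le Cy^2\Big(\frac1\lambda+n^2e^{-cn^{1/10}}\Big).
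\]
Since $\lambda\le n$, the right-hand side is at most $Cy^2/\lambda$.
\end{proof}

\appendix
\section{Arithmetic properties}\label{sec:app}

The two lemmas below are deterministic. As before, $n$ is large.

\begin{lemma}\label{lem:shift}
If $\zeta\in\Sone$ is regular, there is a positive integer $h\le2n^{19/20}$ with
\[
\tfrac12n^{-1/4}\le|\zeta^h-1|\le8n^{-1/20}.
\]
\end{lemma}

\begin{proof}
Write $\zeta=e^{2\pi ix}$. Dirichlet's approximation theorem gives integers $p,q$ with $1\le q\le n^{1/20}$ and $|qx-p|\le n^{-1/20}$. Put $\beta:=2\pi|x-p/q|$, so that $q\beta\le2\pi n^{-1/20}$. Since $e^{2\pi ip/q}\in\mathcal R$ and $\zeta$ is regular, $\beta\ge n^{-6/5}$.

Let $h$ be the least positive multiple of $q$ with $h\beta\ge n^{-1/4}$. Then $(h-q)\beta<n^{-1/4}$, whence
\[
h\le q+n^{-1/4}/\beta\le2n^{19/20}\qquad\text{and}\qquad h\beta\le n^{-1/4}+q\beta\le8n^{-1/20}.
\]
Finally, $\zeta^h=e^{\pm ih\beta}$, and $b/2\le|e^{\pm ib}-1|\le b$ for $0\le b\le\pi$.
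\end{proof}

\begin{lemma}\label{lem:spread}
There is an absolute constant $c>0$ such that, for all $\zeta\in\Sone$ and $v\in\C$,
\[
\sum_{0\le j<n/4}\big(\re(v\zeta^j)\big)^2\ge c\lambda(\zeta)|v|^2.
\]
\end{lemma}

\begin{proof}
Write $\zeta=e^{i\theta}$ and $\tau:=\tau(\zeta)\in[0,\pi/2]$. We may assume that $\tau>0$. The integer $\ell:=\lfloor\min\{n/8,\pi/(2\tau)\}\rfloor$ is positive, and $\frac1{16}\min\{1,n\tau\}\le\ell\tau\le\pi/2$. Hence
\[
\sin^2(\ell\theta)=\sin^2(\ell\tau)\ge c\lambda(\zeta)/n.
\]
For real $a,b$ we have
\[
\cos^2a+\cos^2(a+b)=1+\cos(2a+b)\cos b\ge1-|\cos b|\ge\tfrac12\sin^2b.
\]
Taking $b=\ell\theta$, we get for every $j$
\[
\big(\re(v\zeta^j)\big)^2+\big(\re(v\zeta^{j+\ell})\big)^2\ge c\lambda(\zeta)|v|^2/n.
\]
Sum this over $0\le j<n/8$. Every exponent that occurs is less than $n/4$ and occurs at most twice, so the claim follows.
\end{proof}

\begin{thebibliography}{99}

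\bibitem{BM} G. Barrera and P. Manrique, \emph{Zero-free neighborhood around the unit circle for Kac polynomials}, arXiv:1807.11594.

\bibitem{CN} N. A. Cook and H. H. Nguyen, \emph{Universality of the minimum modulus for random trigonometric polynomials}, Discrete Analysis (2021), arXiv:2101.07203.

\bibitem{CNYZ} N. A. Cook, H. H. Nguyen, O. Yakir and O. Zeitouni, \emph{Universality of Poisson limits for moduli of roots of Kac polynomials}, arXiv:2105.08592.

\bibitem{Ess} C. G. Esseen, \emph{On the Kolmogorov--Rogozin inequality for the concentration function}, Z. Wahrscheinlichkeitstheorie verw. Gebiete \textbf{5} (1966), 210--216.

\bibitem{IZ} I. Ibragimov and D. Zaporozhets, \emph{On distribution of zeros of random polynomials in complex plane}, Prokhorov and Contemporary Probability Theory, Springer, 2013, 303--323.

\bibitem{KS} S. V. Konyagin and W. Schlag, \emph{Lower bounds for the absolute value of random polynomials on a neighborhood of the unit circle}, Trans. Amer. Math. Soc. \textbf{351} (1999), 4963--4980.

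\bibitem{Man} P. Manrique, \emph{The condition number of a random banded Toeplitz matrix is typically large}, arXiv:2602.12581.

\bibitem{MS} M. Michelen and J. Sahasrabudhe, \emph{Random polynomials: the closest roots to the unit circle}, arXiv:2010.10869.

\bibitem{MY} M. Michelen and O. Yakir, \emph{Limit law for root separation in random polynomials}, arXiv:2505.02723.

\bibitem{RV} M. Rudelson and R. Vershynin, \emph{No-gaps delocalization for general random matrices}, Geom. Funct. Anal. \textbf{26} (2016), 1716--1776.

\bibitem{SV} L. A. Shepp and R. J. Vanderbei, \emph{The complex zeros of random polynomials}, Trans. Amer. Math. Soc. \textbf{347} (1995), 4365--4384.

\bibitem{TV} T. Tao and V. Vu, \emph{Random matrices: the circular law}, Commun. Contemp. Math. \textbf{10} (2008), 261--307.

\bibitem{Web} M. Weber, \emph{On a stronger form of Salem--Zygmund's inequality for random trigonometric sums with examples}, Period. Math. Hungar. \textbf{52} (2006), 73--104.

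\bibitem{YZ} O. Yakir and O. Zeitouni, \emph{The minimum modulus of Gaussian trigonometric polynomials}, arXiv:2006.08943.

\end{thebibliography}
\end{document}
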